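# The Cost of Truncating Predictions in Linear Model Trees

Claude

*Autonomous unpublished manuscript*

A linear model tree can be protected against wild extrapolation by truncating its predictions to the range of the training responses. Loh, Chen, and Zheng proved that this is asymptotically harmless in a single node, if the linear model is correct and the predictors have finite variances. For independent and identically distributed data, this article removes both assumptions and measures the harm. On a fixed partition, a finite response variance alone makes the truncated fit almost surely at least as accurate, in the limit, as the best piecewise linear function. Truncation within leaves is then also strongly consistent on shrinking partitions with $o(n)$ leaves, if these are independent of the fitting sample and change boundedly often as $n$ doubles. If the response has $q\ge2$ moments, truncation to its overall range almost surely adds at most $o(n^{-1+2/q})$ to the mean squared error of any predictor, and the exponent is sharp. In the original linear model, a tail condition is necessary and sufficient for truncation to preserve efficiency.

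Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Correlation and regression analysis; I.2.6 [**Artificial Intelligence**]: Learning

General Terms: Theory

Additional Key Words and Phrases: Extrapolation, leverage, regression tree, strong consistency, Winsorization

## 1. INTRODUCTION

Let $(x_1,y_1),\dots,(x_n,y_n)$ be a training sample with $x_i\in\mathbb R^p$. A linear model tree such as GUIDE [Loh 2002] estimates $f(x)=E(y|x)$ by dividing the predictor space into leaves and running a least squares regression in each. When a new $x$ lies far from the training cases of its leaf, the prediction can be arbitrarily poor.

Loh et al. [2007] proposed to truncate the prediction to the range of the responses, either in the leaf or in the whole sample, or else to Winsorize $x$. Their Theorems 3.5 and 3.6 state that the resulting change in mean squared error (MSE) tends to zero almost surely. These theorems concern one node and give no rate. They assume that $f$ is linear and that the predictors have a finite, nonsingular second moment matrix.

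Two examples show how much this leaves undecided. First, let $y$ have a $t$ distribution with four degrees of freedom, independently of $x$, and let the tree have about $n^{3/4}$ leaves. There are designs, depending on $n$, for which truncation to the range of the whole sample leaves an expected excess MSE of order at least $n^{1/4}$. Truncation to the range in the leaf reduces it to $O(n^{-1/8})$. Second, let $y$ be an exponential variable $x$ plus a bounded error. Truncation to the observed range then loses asymptotic efficiency, but widening the range by any fixed proportion restores it.

Is the linear model needed for truncation to be safe? For independent and identically distributed data, it is not. We recall the methods in Section 2, and prove in Section 3 that a finite variance of $y$ is the only distributional assumption required. This holds on a fixed partition and, for truncation within leaves, on slowly changing partitions with $o(n)$ leaves that are independent of the fitting sample. Section 3 also gives almost sure rates under higher moments. In the original linear model, it characterizes the distributions for which the cost of truncation is $o_p(n^{-a})$, for each $a\in[0,1]$.

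In Section 4 we show that, for given partitions and node models of fixed dimension, truncation within leaves attains the minimax order for every response distribution with finite variance. We also show that Winsorization can fail without a moment condition on $x$, and we compare our results with the closest later work, that of Mourtada et al. [2021]. Section 5 lists what remains open.

## 2. THE METHODS

The pairs $(x_i,y_i)$ and a new case $(x_*,y_*)$ are independent copies of $(x,y)$. (Loh et al. also allow errors that share their first two moments without being identically distributed; we do not.) We write $E_*$ and $P_*$ for expectation and probability over the new case, with the training sample fixed. Put $\|g\|^2=E_*g(x_*)^2$ and
$$\mathrm{MSE}(g)=E_*\{y_*-g(x_*)\}^2=\mathrm{MSE}(f)+\|g-f\|^2 .$$

A tree is a partition $\mathcal P$ of $\mathbb R^p$ into $k$ measurable leaves, and $A(x)$ is the leaf containing $x$. The node models form a linear space $\mathcal G$ of measurable functions that contains the constants and has dimension at most $d$. Multiple linear regression, with $d=p+1$, and polynomial regression are examples. Let $\mathcal G(\mathcal P)$ be the space of functions that agree with a member of $\mathcal G$ in each leaf.

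The least squares fit in $\mathcal G(\mathcal P)$ is denoted by $\hat y$. If it is not unique, any measurable choice will do. A leaf without training cases is given the overall mean $\bar y$. Let $I_A$ be the smallest interval containing the responses in leaf $A$, or $\{\bar y\}$ if there are none, and let $r_A$ be its length. The four methods of Loh et al. [2007] are as follows.

*Type 1.* Move the prediction to the nearest point of $I_A$.

*Type 2.* Do the same after extending $I_A$ by $cr_A$ at both ends, where $c\ge0$ is fixed. Type 1 is the case $c=0$.

*Type 3.* Move the prediction to the nearest point of $[\min_i y_i,\max_i y_i]$.

*Type 4 (Winsorization).* Replace $x_*$ by the nearest point $x_w$ of the smallest box containing the training predictors in its leaf, and predict $\dot y=\hat y(x_w)$.

For Types 1 to 3, $T$ denotes the truncation and $\tilde y=T\hat y$. Type 3 is Type 1 for a tree with one leaf and node space $\mathcal G(\mathcal P)$, of dimension at most $kd$. We use this reduction without further comment.

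## 3. THEORETICAL PROPERTIES

Define $H_n=E_*\operatorname{dist}(y_*,I_{A(x_*)})^2$. A truncated value lies between the original value and the point of $I_{A(x_*)}$ nearest to $y_*$. Therefore every function $g$, even one that depends on the data, satisfies
$$\mathrm{MSE}(Tg)\le \mathrm{MSE}(g)+H_n. \tag{1}$$

We use the following conditions, with $d$ fixed.

*Condition* 3.1. $E|y|^q<\infty$ for some $q\in[2,\infty)$. We put $\theta=1-2/q$.

*Condition* 3.2. The partition $\mathcal P_n$ used at sample size $n$ is nonrandom and has $k_n=o(n)$ leaves. For some constant $J$ and every $N$, at most $J$ different partitions occur among $\mathcal P_N,\dots,\mathcal P_{2N-1}$.

The second condition includes a fixed partition. By conditioning, it also includes trees that are grown on a separate sample and regrown whenever $n$ doubles.

For a set $A$ and a sample $S$, define
$$\ell_S(x)=\sup\Big\{g(x)^2:\ g\in\mathcal G,\ \sum_{i\in S,\,x_i\in A}g(x_i)^2\le1\Big\}\in[0,\infty].$$
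The diagonal entries of the hat matrix of the cases in $A$ are $h_j=\max_g g(x_j)^2/\sum_i g(x_i)^2$, and they sum to at most $d$. Thus $h_j=\ell/(1+\ell)$ with $\ell=\ell_{S\setminus j}(x_j)$.

Let $e_j$ be the residual of case $j$, and let the subscript $(j)$ refer to the fit without that case. We need the standard deletion identities
$$e_j=(1-h_j)\{y_j-\hat y_{(j)}(x_j)\},\qquad \mathrm{RSS}-\mathrm{RSS}_{(j)}=(1-h_j)\{y_j-\hat y_{(j)}(x_j)\}^2, \tag{2}$$
where RSS is the residual sum of squares. All terms vanish when $h_j=1$.

For an integer $m\ge1$, we measure the extent to which a case is an extrapolation by
$$\varphi_S(x,y)=\begin{cases}0,&x\notin A,\\ \min\{m\ell_S(x),1\},&x\in A\text{ and $y$ is in the range of the responses of $S$ in $A$},\\ 1,&\text{otherwise.}\end{cases}$$
Let $Z_{A,m}(S)=E_*\varphi_S(x_*,y_*)$. It can only decrease when cases are added to $S$. Write $S_s$ for the first $s$ cases.

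Three lemmas come first. The pairing of a forward and a reverse martingale in the first one is due to Aden-Ali et al. [2023].

**LEMMA 3.3.** *For every distribution, set $A$, and $s\ge1$, the variable $U=\sup_{m\ge1}\{sZ_{A,m}(S_s)-40md\}_+$ satisfies $P(U>t)\le e^{-t/8}$ for all $t\ge0$.*

PROOF. Fix $m$. We have $\min(m\ell,1)\le(m+1)\ell/(1+\ell)$, and at most two responses in $A$ lie outside the range of the others. Hence every sample $S$ satisfies
$$\sum_{j\in S}\varphi_{S\setminus j}(x_j,y_j)\le(m+1)d+2\le4md. \tag{3}$$

Put $\xi_i=\varphi_{S_{i-1}}(x_i,y_i)$ and $Z_i=Z_{A,m}(S_i)$. The sums below run over $\lceil s/2\rceil<i\le s+1$. They have more than $s/2$ terms, and $\sum1/i\le1$. Since $e^{-u}\le1-u/2$ on $[0,1]$, successive conditioning on the past gives
$$E\exp\sum(Z_{i-1}/2-\xi_i)\le1 .$$

Next condition on the unordered collection of the first $i$ cases and on all later cases. This determines $\xi_j$ for $j>i$. By (3), the conditional mean of $\xi_i$ is at most $4md/i$. Using $e^u\le1+2u$ on $[0,1]$ and conditioning in increasing order of $i$, we get $E\exp\sum\xi_i\le e^{8md}$.

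The Cauchy–Schwarz inequality now gives $E\exp(\sum Z_{i-1}/4)\le e^{4md}$. Since $Z_{i-1}\ge Z_s$, it follows that $E\exp(sZ_s/8)\le e^{4md}$. Thus $P(sZ_s>40md+t)\le e^{-md-t/8}$. Sum over $m$. □

The next lemma is the main step. It shows that, after truncation, closeness at the training points implies closeness at a new point, whatever the distribution of $x$.

**LEMMA 3.4.** *Assume Conditions 3.1 and 3.2, and let $\rho_n=(k_n/n)^\theta$. For truncation of Type 1 or 2, almost surely $H_n=o(\rho_n)$ and*
$$\sup_{g,g'\in\mathcal G(\mathcal P_n)}\Big[\|Tg-Tg'\|^2-\frac{640d}{n}\sum_{i=1}^n\{g(x_i)-g'(x_i)\}^2\Big]=o(\rho_n). \tag{4}$$

PROOF. Let $N$ run through the powers of two, and consider $N\le n<2N$. By treating $J$ sequences separately, we may assume that the block has one partition, with $k=o(N)$ leaves. Put $w=\min(|y|^q,N)$. The constants $C$ below do not depend on $N$ or on the leaf.

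*Step 1: Independent leaves.* Take independent Poisson variables $N_1$ and $N_2$, with means $N/4$ and $2N$, independent of the data. Let $S$ consist of the first $N_1$ odd-numbered cases, and set
$$V_A=1+\sup_{m\ge1}\{NZ_{A,m}(S)-320md\}_+ .$$
Let $W_A$ be the largest value of $w$ among those of the first $N_2$ even-numbered cases that fall in $A$, or zero if there are none. Put $\bar W_A=EW_A$.

The portions of a Poisson process in disjoint sets are independent. So all the variables $V_A$ and $W_A$ are mutually independent. Given $N_1\ge N/8$, we have $V_A\le1+8U$, with $U$ as in Lemma 3.3. Also $V_A\le N+1$ always, and $P(N_1<N/8)\le e^{-N/32}$. Therefore $EV_A^q\le C$.

*Step 2: A strong law.* Let $\Gamma_N=\sum_AV_A^{q/2}(1+W_A+\bar W_A)$. For every $\lambda>0$,
$$\sum_A\bar W_A\le k\lambda+2N\,E|y|^qI(|y|^q>\lambda).$$
Hence $E\Gamma_N=o(N)$. By independence,
$$\operatorname{Var}\Gamma_N\le C\Big(k+\sum_AEW_A^2\Big)\le C(k+2N\,Ew^2).$$
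Over powers of two, $\sum_N\min(u,N)^2/N\le4u$ for $u\ge0$. Thus $\sum_NN^{-2}\operatorname{Var}\Gamma_N<\infty$. Chebyshev's inequality and the Borel–Cantelli lemma give $\Gamma_N=o(N)$ almost surely.

Define $V_A'$, $W_A'$, and $\Gamma_N'$ in the same way, with odd and even interchanged. Let $v_A=\min(V_A,V_A')$. Almost surely, for all large $N$, the Poisson counts of mean $N/4$ are at most $N/2$, those of mean $2N$ are at least $N$, and $\max_{i<2N}|y_i|^q\le N$. Then, for every $n$ in the block and every $m$,
$$NZ_{A,m}(S_n)\le320md+v_A. \tag{5}$$
Moreover, $M_A=\max\{|t|:t\in I_A\}$ satisfies $M_A^q\le|\bar y|^q+W_A+W_A'$. Since $\bar y$ converges, $\sum_Av_A^{q/2}(M_A^q+\bar W_A)=o(N)$. Hölder's inequality yields
$$\frac1N\sum_Av_A\big(M_A^2+\bar W_A^{2/q}\big)=\frac{k^\theta\,o(N^{2/q})}{N}=o(\rho_n), \tag{6}$$
uniformly in the block.

*Step 3: Proof of (4).* In leaf $A$ we have $|Tg-Tg'|\le\min(|g-g'|,r)$, where $r=(1+2c)r_A\le2(1+2c)M_A$. Leaves with $r=0$ contribute nothing. Otherwise, let $Q_A$ be the sum of $(g-g')^2$ over the training cases in $A$, and take $m=\lfloor Q_A/r^2\rfloor+1$. By the definition of $\ell$, we have $(g-g')^2\le mr^2\ell_{S_n}$ on $A$. By (5), the leaf contributes at most
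$$r^2Z_{A,m}(S_n)\le(320dQ_A+321d\,v_Ar^2)/N$$
to $\|Tg-Tg'\|^2$. Sum over the leaves, and use (6) and $N>n/2$.

*Step 4: The bound on $H_n$.* Let $O_A=\{x_*\in A,\ y_*\notin I_A\}$. By (5) with $m=1$, its probability is at most $a_A=321d\,v_A/N$. On $O_A$,
$$\operatorname{dist}(y_*,I_A)^2\le2M_A^2+2w_*^{2/q}+2y_*^2I(|y_*|^q>N).$$
The last term contributes at most $2N^{-\theta}E|y|^qI(|y|^q>N)=o(\rho_n)$ in total.

For the middle term, put $G(t)=P(x\in A,\,w>t)$. Then $P(W_A>t)=1-e^{-2NG(t)}\ge\frac12\min\{1,2NG(t)\}$. Because $a_A\ge1/(2N)$,
$$E_*w_*I(O_A)\le\int_0^\infty\min\{a_A,G(t)\}\,dt\le2a_A\bar W_A .$$
Hölder's inequality gives $E_*w_*^{2/q}I(O_A)\le2a_A\bar W_A^{2/q}$. The first two terms therefore contribute at most $4\sum_Aa_A(M_A^2+\bar W_A^{2/q})$, which is $o(\rho_n)$ by (6). □

For a fixed partition and $Ey^2<\infty$, let $g_0$ minimize the MSE over $\mathcal G(\mathcal P)$. It is the projection of $y$ on the subspace of square integrable members. Put $Q_n=\sum_{i\le n}\{\hat y(x_i)-g_0(x_i)\}^2$. The recursion used for the second assertion below is classical; see Lai and Wei [1982].

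**LEMMA 3.5.** *For a fixed partition and $Ey^2<\infty$, $Q_n=o(n)$ almost surely. If also $f\in\mathcal G(\mathcal P)$ and $\operatorname{Var}(y|x)\le\sigma^2$, then $EQ_n\le\sigma^2kd$, and $Q_n=o(n^a)$ almost surely for every $a>0$.*

PROOF. Let $e=y-g_0(x)$, and write $P_n$ for the sample average. Since $Q_n$ is the squared length of the projection of the sample values of $e$, we have $(Q_n/n)^{1/2}=P_n(eg_n)$ for some $g_n\in\mathcal G(\mathcal P)$ with $P_ng_n^2\le1$.

Let the vector $z$ be a basis of $\mathcal G(\mathcal P)$ modulo functions that vanish almost surely, and write $g_n=b_n^tz$. The matrix $\Sigma_\lambda=Ezz^tI(|z|\le\lambda)$ is positive definite for large $\lambda$. Work on the event where the strong law holds for $zz^tI(|z|\le\lambda)$, $ezI(|z|\le\lambda)$, and $e^2I(|z|>\lambda)$, for all integers $\lambda$. On this event $b_n$ is bounded.

Consider any subsequence along which $b_n\to b$. Then $b^t\Sigma_\lambda b\le1$ for all $\lambda$. So $g=b^tz$ is square integrable, and $E(eg)=0$. Along the subsequence, the Cauchy–Schwarz inequality gives
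$$\limsup|P_n(eg_n)|\le|E\,egI(|z|\le\lambda)|+\{Ee^2I(|z|>\lambda)\}^{1/2}.$$
The right side tends to zero as $\lambda\to\infty$. This proves the first assertion.

Under the further assumptions, $e$ is conditionally centered, so $EQ_n\le\sigma^2kd$. Let $h_n$ be the leverage of case $n$ among the first $n$ cases. By symmetry, $Eh_n\le kd/n$. Let $\delta_n$ be the value of $\hat y-f$ at $x_n$ for the fit to the first $n-1$ cases, and let $\varepsilon_i=y_i-f(x_i)$. Since $Q_n=\sum_{i\le n}\varepsilon_i^2-\mathrm{RSS}$, identity (2) gives
$$Q_n-Q_{n-1}=\varepsilon_n^2-(1-h_n)(\varepsilon_n-\delta_n)^2 .$$
Given $S_{n-1}$ and $x_n$, this has mean at most $\sigma^2h_n$. Thus
$$n^{-a}Q_n+\sigma^2E\Big(\sum_{i>n}i^{-a}h_i\,\Big|\,S_n\Big)$$
is a nonnegative supermartingale. Its mean tends to zero, so it tends to zero almost surely. □

Our first theorem bounds the harm of truncation, however the predictor was obtained.

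**THEOREM 3.6 (COST OF TRUNCATION).** *Assume Condition 3.1. Almost surely, $\mathrm{MSE}(Tg)\le\mathrm{MSE}(g)+H_n$ for all $n$ and all predictors $g$, where:*

(a) *$H_n=o(n^{-\theta})$ for Type 3;*

(b) *$H_n=o\{(k_n/n)^\theta\}$ for Types 1 and 2 under Condition 3.2;*

(c) *$H_n=o\{(k_n/n)^\theta\log n\}$ for Types 1 and 2 if $q>2$ and the tree is grown from the training sample by any algorithm whose leaves are boxes, with $k_n=o(n)$ almost surely.*

PROOF. Parts (a) and (b) follow from (1) and Lemma 3.4.

For (c) we use the $\epsilon$-net theorem [Blumer et al. 1989]. Suppose that a class of sets cuts at most $K$ subsets from any $2n$ points, and that $n\epsilon\ge8$. Then the probability that some member of mass greater than $\epsilon$ contains no training case is at most $2K2^{-n\epsilon/2}$. For boxes in $\mathbb R^{p+1}$ we may take $K=(2n+1)^{2p+2}$.

Each set $O_A$ is a union of two boxes without training cases. So almost surely, for large $n$, all leaves satisfy $P_*(O_A)\le Cn^{-1}\log n$. By Hölder's inequality,
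$$H_n\le2\Big(\frac{Ck_n\log n}{n}\Big)^\theta(E|y|^q)^{2/q}+\frac{2C\log n}{n}\,k_n^\theta\Big(\sum_AM_A^q\Big)^{2/q}.$$
The first term has the required order because $\theta<1$. For the second, every $\lambda>0$ satisfies
$$\sum_AM_A^q\le k_n(\lambda+|\bar y|^q)+\sum_i|y_i|^qI(|y_i|^q>\lambda).$$
Hence $\sum_AM_A^q=o(n)$ almost surely. □

Inequality (1) says nothing when $\mathrm{MSE}(\hat y)$ is infinite, as it can be without moments on $x$. The main theorem covers this case too.

On a fixed partition, the truncation interval of a leaf of positive probability increases almost surely to a nonrandom interval, possibly unbounded. Let $T_\infty$ denote truncation to its closure.

**THEOREM 3.7 (TRUNCATION WITH ARBITRARY PREDICTORS).** *Let $(x,y)$ have any distribution with $Ey^2<\infty$. The following statements hold almost surely.*

(a) *For a fixed partition and Types 1, 2, and 3,*
$$\mathrm{MSE}(\tilde y)\to\mathrm{MSE}(T_\infty g_0)\le\min_{g\in\mathcal G(\mathcal P)}\mathrm{MSE}(g)-\|g_0-T_\infty g_0\|^2 .$$

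(b) *If in addition $f\in\mathcal G(\mathcal P)$, $\operatorname{Var}(y|x)$ is bounded, and Condition 3.1 holds, then $\|\tilde y-f\|^2=o(n^{-\theta})$.*

(c) *For Types 1 and 2, suppose that Condition 3.2 holds and that the diameter of the leaf of $\mathcal P_n$ containing $x$ tends to zero in probability. Then $\|\tilde y-f\|\to0$.*

PROOF. (a) Lemma 3.4 with $q=2$ and Lemma 3.5 give $\|\tilde y-Tg_0\|\to0$. On each leaf of positive probability, $Tg_0\to T_\infty g_0$ pointwise. Once the leaf is occupied, $|Tg_0|$ is at most $|g_0|$ plus the absolute value of its first response. So the convergence also holds in $\|\cdot\|$.

The response lies in the limiting interval almost surely. Hence
$$(y-g_0)^2\ge(y-T_\infty g_0)^2+(g_0-T_\infty g_0)^2,$$
which gives the inequality.

(b) By (1), $\|Tf-f\|^2\le H_n=o(n^{-\theta})$. By (4) and Lemma 3.5 with $a=2/q$, $\|\tilde y-Tf\|^2=o(n^{-\theta})$.

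(c) Fix $\delta>0$. Choose a bounded, uniformly continuous $g$ with $\|f-g\|\le\delta$. Choose also a bounded function $\xi$ of $(x,y)$ with $E(\xi|x)=0$ and $E\{y-f(x)-\xi\}^2\le\delta^2$.

Let $g_n$ be constant on each leaf of $\mathcal P_n$, equal to the value of $g$ at a chosen point of the leaf. Then $\|g-g_n\|\to0$. By Hoeffding's inequality and the Borel–Cantelli lemma, $P_n(g-g_n)^2\to0$ almost surely.

Let $\Pi$ be the hat matrix of the tree, which has rank at most $k_nd$. Condition on the predictors, and apply Hoeffding's inequality on a $\frac12$-net of the unit sphere in the range of $\Pi$. For $t>0$, this gives
$$P(|\Pi\xi|>2t\sqrt n)\le5^{k_nd}\exp\{-nt^2/(2\sup\xi^2)\},$$
where $\xi$ also denotes the vector of its sample values. The bound is summable, so $|\Pi\xi|^2=o(n)$ almost surely.

At the training points, $\hat y-g_n=\Pi(y-g_n)$, and
$$y-g_n=\xi+(y-f-\xi)+(f-g)+(g-g_n).$$
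Therefore $\limsup P_n(\hat y-g_n)^2\le4\delta^2$. By (4), $\limsup\|\tilde y-Tg_n\|^2\le2560d\delta^2$. By (1) and Lemma 3.4, $\limsup\|Tg_n-f\|\le\delta$. Let $\delta\to0$ along a sequence. □

The moment assumption cannot be weakened: if $Ey^2=\infty$, every truncated predictor has infinite MSE. Part (a) also shows that truncation is strictly beneficial in the limit whenever the best linear function leaves the limiting interval with positive probability.

We now return to the model of Loh et al. [2007], where the cost can be determined much more precisely.

*Condition* 3.8. There is one leaf, and $\mathcal G$ consists of the affine functions. With $z=(1,x^t)^t$, we have $y=z^t\beta+\varepsilon$, where $\varepsilon$ is independent of $x$, with mean zero and variance $\sigma^2\in(0,\infty)$. The matrix $Ezz^t$ is finite and nonsingular.

Let $D_n$ be the MSE of the truncated or Winsorized predictor minus $\mathrm{MSE}(\hat y)$. For $0<s<1/2$ and a variable $v$ with quantile function $F^{-1}$, let $K_v(s)=[F^{-1}(s),F^{-1}(1-s)]$. Let $K_v^c(s)$ be this interval extended at both ends by $c$ times its length. Writing $x^{(j)}$ for the $j$th coordinate of $x$, define
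$$b_c(s)=E\operatorname{dist}\{f(x),K_y^c(s)\}^2,\qquad b^{(j)}(s)=E\operatorname{dist}\{x^{(j)},K_{x^{(j)}}(s)\}^2 .$$
For Types 1 and 3, take $c=0$.

**THEOREM 3.9 (EXACT ORDER OF THE COST).** *Assume Condition 3.8, and let $0\le a\le1$ and $2\le q<\infty$.*

(a) *Almost surely $D_n=o(n^{-1+2/q})$, for Types 1 to 3 if $E|y|^q<\infty$, and for Type 4 if $E|x|^q<\infty$.*

(b) *For Types 1 to 3, $n^aD_n\to0$ in probability if and only if $b_c(s)=o(s^a)$ as $s\to0$.*

(c) *For Type 4, $n^aD_n\to0$ in probability if $b^{(j)}(s)=o(s^a)$ for every $j$ with a nonzero slope $\beta_j$. The converse holds if the coordinates of $x$ are independent.*

PROOF. Since $P_nzz^t$ has a positive definite limit, $|\hat\beta-\beta|^2=O(Q_n/n)$ almost surely. By Lemma 3.5, this is $O_p(1/n)$, and it is $o(n^{-\theta})$ almost surely.

Put $\delta=\hat y(x_*)-f(x_*)$. Write the error of the modified predictor, relative to $f(x_*)$, as $u+\delta'$:

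- For Types 1 to 3, $u=Tf-f$ and $\delta'=T\hat y-Tf$.
- For Type 4, $u=f(x_w)-f(x_*)$ and $\delta'=\hat y(x_w)-f(x_w)$.

Each coordinate of $x_w$ lies between those of $x_*$ and $x_1$. So in both cases $|\delta|$ and $|\delta'|$ are at most $|\hat\beta-\beta|\kappa$, where $\kappa=|z_*|+|z_1|$. Let $B_n=\|u\|^2$.

(a) We have $|D_n|\le2B_n+3|\hat\beta-\beta|^2E_*\kappa^2$. For Types 1 to 3, $B_n\le H_n=o(n^{-\theta})$. For Type 4, let $\Delta_j$ be the $j$th coordinate of $x_w-x_*$. Then
$$B_n\le p\sum_j\beta_j^2\|\Delta_j\|^2. \tag{7}$$
Lemma 3.4, with $x^{(j)}$ in the role of $y$, gives $\|\Delta_j\|^2=o(n^{-\theta})$.

(b) For Types 1 to 3, let $\mathcal E_n$ be the event that $f(x_*)$ or $\hat y(x_*)$ is outside the range of the training responses. The error $\varepsilon$ takes both signs. So $f(x_*)$ almost surely lies strictly between the essential infimum and supremum of $y$, and $I(\mathcal E_n)\to0$ almost surely. For Type 4, let $\mathcal E_n=\{x_w\ne x_*\}$. These events decrease and have unconditional probability at most $2p/(n+1)$, so the same limit holds.

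By dominated convergence,
$$\tau_n=|\hat\beta-\beta|^2E_*\kappa^2I(\mathcal E_n)=o_p(1/n).$$
Outside $\mathcal E_n$ we have $u=0$ and $\delta'=\delta$. Consequently,
$$|D_n-B_n|\le2(B_n\tau_n)^{1/2}+\tau_n\le B_n/2+3\tau_n .$$
For all four types, then, $D_n=o_p(n^{-a})$ if and only if $B_n=o_p(n^{-a})$.

For Types 1 to 3, $B_n$ can only decrease when the sample range is enlarged. With probability at least $1-2e^{-\lambda}$, that range contains $K_y(\lambda/n)$, and then $B_n\le b_c(\lambda/n)$. As $\lambda$ is arbitrary, the condition is sufficient.

With probability at least $(1-2/n)^n$, the range is contained in $K_y(1/n)$, and then $B_n\ge b_c(1/n)$. Thus $B_n=o_p(n^{-a})$ forces $n^ab_c(1/n)\to0$. Since $b_c$ is nondecreasing, the condition is necessary.

(c) The same argument shows that $\|\Delta_j\|^2=o_p(n^{-a})$ if and only if $b^{(j)}(s)=o(s^a)$. Sufficiency follows from (7). If the coordinates are independent, then
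$$B_n\ge\sum_j\beta_j^2\operatorname{Var}_*\Delta_j\ge\{1-P_*(\mathcal E_n)\}\sum_j\beta_j^2\|\Delta_j\|^2,$$
because $(E_*\Delta_j)^2\le P_*(\mathcal E_n)\|\Delta_j\|^2$. This proves necessity. □

The case $q=2$ of part (a) is the conclusion of Loh et al. The case $a=1$ of parts (b) and (c) decides efficiency. Indeed, $n\{\mathrm{MSE}(\hat y)-\sigma^2\}$ converges in distribution to $\sigma^2\chi^2_{p+1}$. So the ratio of the two excess errors tends to one in probability exactly when $nD_n\to0$ in probability.

Table I gives four examples. With bounded errors, the upper $s$-quantile of $y$ differs by $O(1)$ from the upper $s$-quantile $t$ of $x$. In the last three rows the upper truncation point is therefore $(1+c)t+O(1)$, and the entries follow by integrating the tail of $x$. In the first row, $P(x>v)\le P(y>v)/P(\varepsilon\ge0)$, and the mean squared excess of a normal variable over $v$ tends to zero. The lower tail is handled in the same way.

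**Table I.** Efficiency for $p=1$, $f(x)=x$, and bounded errors

| Distribution of $x$ | Order of $b_c(s)$ | Types 1, 3, 4 efficient? | Type 2 efficient? |
|---|---|---|---|
| Normal | $o(s)$ | Yes | Yes |
| Exponential | $s^{1+c}$ | No | Iff $c>0$ |
| Lognormal, $\operatorname{Var}\log x=\tau^2$ | $s\,t^{2-\log(1+c)/\tau^2}/\log^2t$ | No | Iff $c\ge e^{2\tau^2}-1$ |
| Pareto, index $\alpha>2$ | $s^{1-2/\alpha}$ | No | No |

Taking $\alpha$ slightly above $q$ in the last row shows that the exponent $1-2/q$ cannot be increased in Theorems 3.6(a), 3.7(b), and 3.9(a).

## 4. COMPARISON WITH OTHER METHODS

Could a different method do much better on trees with many leaves? Let $F$ be the distribution of $y$, put $\mu=F^{-1}(1/2)$, and define
$$\Phi(s)=\int_0^\infty\min[s,\,P\{(y-\mu)^2>t\}]\,dt .$$
For finite variance, this function is concave and nondecreasing, and it tends to zero with $s$. Every event $B$ satisfies $E(y-\mu)^2I(B)\le\Phi\{P(B)\}$. Under Condition 3.1, $\Phi(s)=O(s^\theta)$.

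The proof of part (a) below adapts the leave-one-out argument of Forster and Warmuth [2002] and Mourtada et al. [2021].

**THEOREM 4.1.** *Let $F$ have finite variance, and let $1\le k\le n$.*

(a) *For every nonrandom partition with $k$ leaves, every joint distribution with $y\sim F$, and truncation of Type 1 or 2,*
$$E\,\mathrm{MSE}(\tilde y)-\mathrm{MSE}(g_0)\le8(d+2)(1+c)^2\,\Phi(k/n).$$

(b) *There is a partition of $\mathbb R^3$ into $k$ slabs with the following property. For every prediction method, there is a distribution with $y\sim F$, under which $y$ is exactly linear in $x$ in each slab and the expected MSE of the method is at least $\Phi(k/n)/16$.*

PROOF. (a) The new case falls in an empty leaf with probability at most $k/(n+1)$. On that event, its squared error is at most $2(y_*-\mu)^2+2P_n(y-\mu)^2$. This contributes at most $4\Phi(k/n)$ to the expected MSE.

For the remainder, take $n+1$ cases, and let $\tilde y_j$ be the truncated prediction of $y_j$ from the other $n$. Let $e_j$, $h_j$, and $r_A$ refer to all $n+1$ cases. The remaining contribution is the expectation of $(n+1)^{-1}\sum(\tilde y_j-y_j)^2$, summed over the cases that are not alone in their leaves. Also, $E\sum_je_j^2\le(n+1)\mathrm{MSE}(g_0)$.

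In a leaf $A$ with at least two cases, $|\tilde y_j-y_j|\le(1+c)r_A$. For all but at most two of them, $y_j$ is in the range of the others, so truncation does not increase the error. For these cases, (2) gives
$$(\tilde y_j-y_j)^2-e_j^2\le\{1-(1-h_j)^2\}(\tilde y_j-y_j)^2\le2h_j(1+c)^2r_A^2 .$$
The sum of $(\tilde y_j-y_j)^2-e_j^2$ over the leaf is thus at most $2(d+1)(1+c)^2r_A^2$.

Finally, $\sum_Ar_A^2$ is at most twice the sum of $(y_j-\mu)^2$ over at most $2k$ extreme cases. By concavity of $\Phi$,
$$\frac{1}{n+1}E\sum_Ar_A^2\le2\Phi\Big(\frac{2k}{n+1}\Big)\le4\Phi(k/n).$$
Adding the contributions proves (a).

(b) Put $s=k/(4n)$, and let $U$ be uniform on $(0,1)$. Set $U'=1-U$ if $\min(U,1-U)<s$, and $U'=U$ otherwise. Let $x^{(1)}$ be uniform on $\{1,\dots,k\}$, independently of $U$, with one value in each slab. Let $x^{(2)}=F^{-1}(U)$ and $x^{(3)}=F^{-1}(U')$.

In each slab, toss a fair coin to decide whether $y=x^{(2)}$ or $y=x^{(3)}$. Whatever the outcomes, $y\sim F$.

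With probability $(1-1/(2n))^n\ge1/2$, every training case in the slab of $x_*$ has $U'=U$. The data then carry no information about that coin. So the conditional expected squared error is at least $(x_*^{(2)}-x_*^{(3)})^2/4$. Moreover,
$$E(x^{(2)}-x^{(3)})^2\ge2\int_0^s\big[\{F^{-1}(1-u)-\mu\}^2+\{\mu-F^{-1}(u)\}^2\big]\,du\ge2\Phi(s).$$
Averaged over the coins, the expected MSE is at least $\Phi(s)/4\ge\Phi(k/n)/16$. Some outcome of the coins attains this bound. □

Thus, for affine node models with $p\ge3$, Types 1 and 2 have the minimax order $\Phi(k/n)$ for each $F$, without knowing $F$. The constant depends only on $p$ and $c$.

Type 3 lacks this property. Let $y$ have a $t$ distribution with $\nu>2$ degrees of freedom, independently of $x$. Take $k\le n$ equally likely leaves and $n\ge2$. In each leaf, regress on a variable equal to $0$, $\eta$, or $1$ with probabilities $1-2s$, $s$, and $s$, where $s=k/(4n)$.

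With probability bounded away from zero, a given leaf has training cases at $0$ and at $\eta$ but none at $1$. Its fitted value at $1$ then diverges as $\eta\to0$, and Type 3 replaces it by the smallest or largest response in the sample. These have order $n^{1/\nu}$. By Fatou's lemma, for small $\eta$ the expected excess MSE is at least a constant times $kn^{2/\nu-1}$. For Types 1 and 2, Theorem 4.1 gives $O\{(k/n)^{1-2/\nu}\}$ for every $\eta$. The choice $\nu=4$ is the first example of Section 1.

Winsorization, in turn, does not share Theorem 3.7.

**THEOREM 4.2 (TYPE 4).** *There is a distribution of $x$ in $\mathbb R^2$ with the following property. If $y$ is standard normal and independent of $x$, and one affine model is fitted, then $\mathrm{MSE}(\dot y)\to\infty$ in probability, whereas $\mathrm{MSE}(\tilde y)\to1$ almost surely.*

PROOF. The second limit is Theorem 3.7(b). For the first, let $x=Rv$, where $R=e^{1/U}$, $U$ is uniform on $(0,1)$, and $v$ is independently $(1,2)$ or $(2,1)$ with equal probabilities.

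Let $M>M'$ be the two largest sample values of $R$. From the limit law of the two smallest uniform order statistics, $\log M=O_p(n)$, and $n^{-1}\log(M/M')$ converges in distribution to a positive variable. So, with probability tending to one, $M\ge8M'$ and the design has full rank. We work on this event.

Let $v_1$ be the direction of the largest case and $v_2$ the other direction. The segment $\{rv_2:M/4\le r\le M/2\}$ lies in the sample box. On it, $\dot y=\hat\beta_0+\gamma r$, where $\gamma$ is the fitted slope along $v_2$.

The linear function $g$ with $g(v_1)=0$ and $g(v_2)=1$ satisfies $\sum g(x_i)^2\le nM'^2$. Hence, given the predictors, $\gamma$ is centered normal with variance at least $1/(nM'^2)$.

The density of $R$ on $[M/4,M/2]$ is at least $1/(M\log^2M)$. Minimizing over the intercept gives
$$\|\dot y\|^2\ge\frac{\gamma^2(M/4)^3}{24M\log^2M}.$$
The right side tends to infinity in probability, because $M/M'$ grows exponentially in $n$. □

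The closest earlier result without assumptions on $x$ is Theorem 1 of Mourtada et al. [2021], which sharpens Theorem 11.3 of Györfi et al. [2002]. It assumes a known bound $\sup_xE(y^2|x)\le m^2$, truncates at $\pm m$, and bounds the expected excess MSE by $8m^2d/(n+1)$. When $|y|\le m$, Theorem 4.1(a) recovers this order without knowing $m$. When $y$ has heavy tails and such an $m$ is known, their bound can be smaller than ours.

Theorem 3.7 differs from theirs in being almost sure and in allowing $E(y^2|x)$ to be unbounded. Mourtada et al. also show that truncated least squares can fail with constant probability under a distribution that depends on $n$. Theorem 3.7(a) shows that, for range truncation, such failures cannot persist under one fixed distribution. The predictor of Forster and Warmuth [2002], which shrinks according to leverage, also has distribution-free bounds in expectation, and we do not claim that truncation alone attains the order in Theorem 4.1.

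Tajdini et al. [2026] estimate a truncation level from a separate sample, assuming a correct linear model and a bounded conditional moment. Raymaekers et al. [2024] use truncation in the PILOT tree and prove its consistency for additive functions of bounded variation on a cube.

Strong universal consistency is known for piecewise constant fits under restrictions on the sequence of partitions [Walk 2005; Hansmann et al. 2019], and for least squares with slowly growing deterministic truncation levels [Györfi et al. 2002]. Under a second moment alone, however, the sample range can be almost as large as $n^{1/2}$. This is too large for the usual covering number bounds, and it is the reason for Lemma 3.4.

## 5. CONCLUSION

For independent and identically distributed data on a fixed partition, the asymptotic safety of range truncation depends only on the response having a finite variance. Neither a correct model nor moments of the predictors are needed. Winsorization is different, since it can fail for heavy-tailed predictors in two dimensions.

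Asymptotic safety does not imply efficiency. In the original linear model, efficiency is decided by the tail condition of Theorem 3.9, and the margin in Type 2 can be what secures it. With many leaves on a given partition, the range should be taken within the leaf: this attains the minimax order, while the overall range need not.

Two questions remain. When the splits and the node models use the same cases, we have only the bounds on harm in Theorem 3.6, and for Types 1 and 2 these carry a logarithmic factor. We have not proved Theorem 3.7(c) for such trees. Also, our criterion for Winsorization is shown to be necessary only when the predictors are independent.
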